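# Randomization Improves Worst-Case Coalitional Stability in Max-$k$-Cut Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal coloring of a Max-$k$-Cut game need not be a strong equilibrium. How much can a coalition gain, and can a lottery over colorings reduce the gain? We show that the worst-case factor by which all members of a coalition can improve on an optimal coloring is $1+(1/2+o(1))/k$ as $k\to\infty$, even for unweighted graphs whose optimum is unique up to renaming colors. We then prove better guarantees for lotteries, on every weighted graph and for every $k\ge2$, against coalitions that form before the draw. If a coalition observes the drawn coloring, its total expected utility can be held within a factor $1+(0.382+o(1))/k$ of what the lottery gives it. If it must act without seeing the draw, the factor falls to $1+(\sqrt k+\sqrt{2k-2})^{-2}$. For total utility, this last bound is exact at $k=2$, where it equals $9/8$, and its excess over $1$ is asymptotically exact. The bound and its sharpness carry over to side payments and to long repeated play. Finally, we give a weighted six-player game with two colors in which every lottery admits a deviation that benefits all participants and ignores the draw.

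**Keywords:** Max-$k$-Cut games, Approximate strong equilibria, Lotteries, Optimal colorings, Cost of stability

## 1 Introduction

If maximizing welfare does not prevent coalitions from deviating, what should a designer prescribe instead? Suppose that transmitters share $k$ channels and that each wants to avoid the channels of its neighbors in an interference graph. The obvious prescription is an assignment with the least total interference. Carosi et al. (2019) conjectured that, on unweighted graphs, no group can leave such an assignment to the benefit of all its members. Gogoi (2026) refuted this for every $k\ge3$ and called for prescriptions that account for the incentive to coordinate.

We first determine how unstable welfare maximization can be. We then show that drawing the assignment at random gives a better worst-case guarantee. Such a lottery can also be read as a schedule that rotates among assignments.

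Formally, let $G=(V,E)$ be a finite simple graph with positive edge weights $w$, and let $k\ge2$. The graph is *unweighted* if all weights equal $1$. A *coloring* is a map $\sigma\colon V\to[k]$. An edge is *cut* if its endpoints have different colors, and is a *conflict* otherwise. The *utility* $u_v(\sigma)$ of player $v$ is the weight of the cut edges at $v$. For a nonempty set $S\subseteq V$, called a *coalition*, put $u_S:=\sum_{v\in S}u_v$. A coloring is *optimal* if it maximizes the *welfare* $u_V$. A *strong deviation* is a recoloring of a coalition that strictly benefits every member, and a *strong equilibrium* is a coloring that admits none.

A *lottery* is a probability distribution $\mu$ on colorings. It is *symmetric* if it is invariant under renaming colors and under weight-preserving automorphisms of $G$. Throughout, coalitions form before the draw and compare expected utilities, as in Moreno and Wooders (1996). We distinguish two kinds.

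An *informed* coalition sees the entire drawn coloring $\sigma$ before it moves. The largest total utility it can reach is
$$R_S(\sigma):=\max\{u_S(\tau):\tau\text{ agrees with }\sigma\text{ outside }S\}.$$

A *blind* coalition moves without seeing the draw. Let $\partial S$ be the set of edges with exactly one endpoint in $S$, let $\operatorname{mc}_k$ denote the maximum weight of a $k$-cut, and put
$$\operatorname{val}(S):=2\operatorname{mc}_k(G[S])+\Bigl(1-\frac1k\Bigr)w(\partial S).$$
The coalition secures $\operatorname{val}(S)$ in expectation by coloring $G[S]$ optimally and renaming its colors with a private, uniformly random permutation. It cannot obtain more when each outsider's color is uniform and independent of the coalition's choice. This is the situation of a blind coalition facing a symmetric lottery.

We call $\mu$ **$\alpha$-stable** if
$$\mathbb E_\mu R_S(\sigma)\le\alpha\,\mathbb E_\mu u_S(\sigma)\qquad\text{for every }S,$$
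and **$\alpha$-stable against blind coalitions** if
$$\operatorname{val}(S)\le\alpha\,\mathbb E_\mu u_S(\sigma)\qquad\text{for every }S.$$
A coloring counts as a lottery with one outcome. The first condition implies the second, since $R_S(\sigma)\ge\operatorname{val}(S)$. Both concern total utility, so they allow side payments inside the coalition. In particular, they exclude deviations that multiply every member's expected utility by more than $\alpha$.

Earlier work on optimal colorings mostly concerns exact stability; see Table 1. Approximate strong equilibria have been studied for scheduling games (Feldman and Tamir, 2009) and polymatrix coordination games (Rahn and Schäfer, 2015). Blind deviations are those of a strong coarse correlated equilibrium (see Bachrach et al., 2014). Liu et al. (2026) study the computation of lotteries that minimize coalitional gains in general games.

**Table 1.** Stability in Max-$k$-Cut games. Asymptotic statements refer to $k\to\infty$.

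| Prescription | Result | Reference |
|---|---|---|
| Optimal coloring, $k=2$ | Always a strong equilibrium | Gourvès and Monnot (2009) |
| Optimal coloring, $k\ge3$, weighted | Need not be a strong equilibrium | Gourvès and Monnot (2009, 2010) |
| Optimal coloring, unweighted | No strong deviation by at most seven players | Garuglieri et al. (2024) |
| Optimal coloring, $k\ge3$, unweighted | A coalition can gain a factor of about $1+1/(6k)$ | Gogoi (2026) |
| Optimal coloring | Worst-case factor $1+(1/2+o(1))/k$ | Theorem 1 |
| Best lottery, informed coalitions | Factor at most $1+(0.382+o(1))/k$ | Theorem 2 |
| Best lottery, blind coalitions | Worst-case factor $1+(3-2\sqrt2+o(1))/k$, and $9/8$ for $k=2$ | Theorem 3 |

Our first result measures the instability of optimal colorings. The deviation in part (b) uses neither randomness nor side payments.

**Theorem 1.**

*(a) For $k\ge2$, every optimal coloring of a weighted graph is $\bigl(1+\frac1{2k-2}\bigr)$-stable. No coloring of $K_{k+1}$ is $\alpha$-stable for a smaller $\alpha$.*

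*(b) For every $k\ge5$ there is a connected unweighted graph whose optimal coloring is unique up to renaming colors and admits a strong deviation that multiplies every member's utility by at least*
$$1+\frac1{2k}-\frac2{k^2}.$$

Lotteries improve on the factor in (a) for every $k$. Let $\gamma_k\in(0,1)$ solve $(1-\gamma)^2=(1-1/k)\gamma$, and put
$$\beta_k:=\min\left\{1+\frac1{(1+\sqrt{2k-2})^2},\ \frac{k}{k-\gamma_k}\right\}.$$

**Theorem 2.** *For every $k\ge2$, every weighted graph has a symmetric $\beta_k$-stable lottery.*

For two colors, the factor drops from $3/2$ to $\beta_2=4-2\sqrt2<1.172$. For large $k$, the coefficient of $1/k$ drops from $1/2$ to $\lim\gamma_k=(3-\sqrt5)/2<0.382$.

Against blind coalitions we find the best possible coefficient. Put
$$\alpha_k:=1+\frac1{(\sqrt k+\sqrt{2k-2})^2}=1+\frac{3-2\sqrt2+o(1)}k.$$

**Theorem 3.**

*(a) For every $k\ge2$, every weighted graph has a symmetric lottery that is $\alpha_k$-stable against blind coalitions.*

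*(b) There are connected unweighted graphs $H_k$ and numbers $\ell_k>1$, with*
$$\ell_2=\alpha_2=\frac98\qquad\text{and}\qquad\lim_{k\to\infty}\frac{\ell_k-1}{\alpha_k-1}=1,$$
*such that no lottery on $H_k$ is $\alpha$-stable against blind coalitions for $\alpha<\ell_k$. Against a symmetric lottery on $H_k$, some blind coalition multiplies every member's expected utility by at least $\ell_k$.*

Section 2 proves Theorem 1. Section 3 constructs the lotteries of Theorems 2 and 3(a). Section 4 proves Theorem 3(b) and gives the six-player example. Section 5 treats side payments and repeated play.

## 2 The instability of optimal colorings

The upper bound is elementary. It rests on the double counting of internal edges that also underlies the deviation identity of Gogoi (2026) and Theorem 1 of Rahn and Schäfer (2015).

*Proof of Theorem 1(a).* Let $\sigma$ be optimal and let $\tau$ agree with $\sigma$ outside $S$. For a coloring $\rho$, let $T(\rho)$ be the weight of the conflicts that meet $S$. Let $c(\rho)$ be the same quantity with conflicts inside $S$ counted twice. Optimality gives
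$$c(\tau)\ge T(\tau)\ge T(\sigma)\ge c(\sigma)/2.$$
No single vertex can improve on $\sigma$, so $u_S(\sigma)\ge(k-1)c(\sigma)$. Hence
$$u_S(\tau)-u_S(\sigma)=c(\sigma)-c(\tau)\le\frac{u_S(\sigma)}{2k-2}.$$

In any coloring of $K_{k+1}$, some pair $S$ is monochromatic, so $u_S\le2k-2$. The other $k-1$ vertices leave a color unused and use one of the remaining colors at most once. Moving to these two colors gives the pair total utility at least $2k-1$. ∎

### 2.1 Construction of the graph $G_k$

Fix $k\ge5$, and put $d:=k-1$ and $h:=\lfloor k/2\rfloor$. Following Gogoi (2026), we attach a core to a complete multipartite anchor graph.

**The core.** Let $Q$ be the set of ordered pairs $(a,b)$ of distinct colors. Call $a$ the *tail* and $b$ the *head*. Two distinct pairs are adjacent if the tail of one is the tail or the head of the other. Each core vertex has $3d-2$ core neighbors, of which $d-1$ share its tail.

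**The anchors.** Take a complete $k$-partite graph with parts $A_1,\dots,A_k$, each of size $k^3$.

**Edges between core and anchors.** Join $(a,b)$ to no vertex of $A_a$, to $h$ vertices of $A_b$, and to $d$ vertices of every other part.

The resulting graph $G_k$ is simple, connected and unweighted.

### 2.2 A profitable coalitional deviation

Let $\sigma$ and $\tau$ both give color $c$ to $A_c$. On the core, $\sigma$ colors each pair by its tail and $\tau$ colors it by its head.

Under $\sigma$, a core vertex has $d-1$ conflicts and utility
$$(2d-1)+h+d(d-1)<k^2.$$
Distinct pairs with the same head are nonadjacent. Under $\tau$, a core vertex therefore has only its $h$ anchor conflicts. Every member of $Q$ gains $d-1-h\ge k/2-2>0$, and so
$$\frac{u_v(\tau)}{u_v(\sigma)}\ge1+\frac1{2k}-\frac2{k^2}\qquad(v\in Q).\tag{1}$$

### 2.3 A certificate for optimality

We use Lemma 3 of Gogoi (2026): a $k$-coloring of the complete $k$-partite graph with parts of size $n$ has either no conflicts or at least $n$ conflicts.

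*Proof of Theorem 1(b).* The coloring $\sigma$ has $k\binom d2<k^3$ conflicts. Let $\rho$ have at most this many. By the quoted lemma, $\rho$ is proper on the anchors. After renaming colors, it gives color $c$ to all of $A_c$.

Among the core vertices of color $c$, let $s_c$ have tail $c$ and let $t_c$ have head $c$. Thus $0\le s_c,t_c\le d$. The first group is a clique and is completely joined to the second. Each vertex of the second group has $h$ anchor conflicts. Each of the remaining $\sum_c(d-s_c-t_c)$ core vertices has $d$ anchor conflicts. Hence $\rho$ has at least $\sum_cF(s_c,t_c)$ conflicts, where
$$F(s,t):=\binom s2+st+ht+d(d-s-t).$$
This function is affine in $t$, and
$$F(s,0)=\binom s2+d(d-s)\ge\binom d2,\qquad F(s,d)=\binom s2+hd>\binom d2.$$
The first inequality is strict unless $s=d$, because $\binom d2-\binom s2\le(d-1)(d-s)$. Therefore $F(s,t)\ge\binom d2$, with equality only at $(d,0)$.

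It follows that $s_c=d$ for every $c$, that is, $\rho=\sigma$. So $\sigma$ is the unique optimum up to renaming, and (1) completes the proof. ∎

**Remark 4.** The deviation applies to every renaming of $\sigma$, so (1) also applies to every lottery over optimal colorings of $G_k$. For $k\ge18$, the right side of (1) exceeds $\beta_k$, because $2\sqrt{2k-2}>9+32/(k-4)$. For these $k$, the guarantee of Theorem 2 cannot in general be met without giving up some welfare. The loss is limited: taking $S=V$ shows that an $\alpha$-stable lottery keeps at least a $1/\alpha$ fraction of the optimal welfare.

## 3 Stable lotteries from coalitional dynamics

By the minimax theorem, it suffices to defend against a coalition drawn from a known distribution. We let such coalitions deviate repeatedly, add some noise, and use a stationary distribution of the resulting process. The combination of minimax and stationarity goes back to the existence proof for correlated equilibria of Hart and Schmeidler (1989). Bachrach et al. (2014) use stationary distributions of coalitional best responses to bound welfare.

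Throughout this section, $\kappa:=1-1/k$. We will use the Cauchy–Schwarz inequality in the form
$$Ax+By\ge(\sqrt A+\sqrt B)^2xy\qquad(A,B,x,y\ge0,\ x+y=1).\tag{2}$$

### 3.1 A criterion involving one edge

**Lemma 5 (Edge criterion).** *Let $I\subseteq[0,1]$ be a nonempty interval. For each coalition $S$ and coloring $\sigma$, let $\tau_S(\sigma)$ be a random coloring that agrees with $\sigma$ outside $S$ and cuts each edge of $\partial S$ with a probability in $I$. Fix $\alpha\ge1$, $\theta\in[0,1]$ and $\eta\ge0$. For $x\in[0,1]$, write*
$$y:=1-x,\qquad D:=1+y+2\eta,\qquad N:=2\theta y+2\eta.$$
*Suppose that, for all $x,b\in[0,1]$ and $t\in I$,*
$$\alpha^{-1}D\,(xb+yt)\le xb+2(1-\theta)yt+\kappa N.\tag{3}$$
*Then some lottery $\mu$ satisfies $\mathbb E\,u_S(\tau_S(\sigma))\le\alpha\,\mathbb E\,u_S(\sigma)$ for every $S$, where $\sigma\sim\mu$.*

*Proof.* Consider the finite matrix with entries $\alpha u_S(\sigma)-\mathbb E\,u_S(\tau_S(\sigma))$. By the minimax theorem, it is enough to find, for each probability distribution $\lambda$ on coalitions, a lottery $\mu$ with
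$$\sum_S\lambda_S\,\mathbb E\,u_S(\tau_S(\sigma))\le\alpha\sum_S\lambda_S\,\mathbb E\,u_S(\sigma).\tag{4}$$

Put $p_v:=\sum_{S\ni v}\lambda_S$. Define a continuous-time Markov chain on colorings with two kinds of update.

1. At rate $\lambda_S$, replace $\sigma$ by $\tau_S(\sigma)$. Then, with probability $\theta$, rename the colors on $S$ by a uniformly random permutation.
2. At rate $\eta p_v$, give $v$ a uniformly random color.

Let $\mu$ be a stationary distribution. We verify (4) edge by edge.

Fix an edge $e=\{v,v'\}$ and put $p:=(p_v+p_{v'})/2$. If $p=0$, the edge contributes to neither side. Otherwise, write $xp$ for the total $\lambda$-weight of the coalitions containing both endpoints. Those containing exactly one endpoint then have total weight $2yp$.

Draw $\sigma\sim\mu$ and $S\sim\lambda$ independently. Let $z$ be the probability that $\sigma$ cuts $e$. Let $b$ and $t$ be the probabilities that $\tau_S(\sigma)$ cuts $e$, given that $S$ contains both endpoints and exactly one endpoint, respectively. Then $t\in I$. If a conditioning event is null, choose any admissible value.

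A random renaming on $S$ does not affect whether an edge inside $S$ is cut, and it cuts an edge of $\partial S$ with probability $\kappa$. A random recoloring of either endpoint also cuts $e$ with probability $\kappa$. The update rates do not depend on the current coloring, so stationarity gives
$$xp(b-z)+2yp\bigl((1-\theta)t+\theta\kappa-z\bigr)+2\eta p(\kappa-z)=0.$$
Thus $Dz$ equals the right side of (3), and hence $xb+yt\le\alpha z$.

The edge contributes $2pw_e(xb+yt)$ to the left side of (4) and $2pw_e\alpha z$ to the right side. Summing over edges proves (4). ∎

For either notion of stability, the $\alpha$-stable lotteries form a convex set that is invariant under automorphisms and renamings. Averaging therefore turns any stable lottery into a symmetric one. It remains only to verify (3).

### 3.2 Informed coalitions

*Proof of Theorem 2.* Let $\tau_S(\sigma)$ attain $R_S(\sigma)$, and take $I=[0,1]$. Write $\alpha^{-1}=1-\gamma/k$.

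Inequality (3) is affine in $(b,t)$ and is trivial at $(0,0)$. Since $x+2(1-\theta)y+N=D$, the corners $(1,1)$, $(0,1)$ and $(1,0)$ read, respectively,
$$N\le\gamma D,\tag{5}$$
$$(1-\gamma/k)Dy\le D-x-N/k,\tag{6}$$
$$(1-\gamma/k)Dx\le x+\kappa N.\tag{7}$$
We give one choice of parameters for each term in the definition of $\beta_k$.

*First choice.* Let $\delta:=(1+\sqrt{2k-2})^{-2}$ and $\alpha:=1+\delta$. Then $\gamma=k\delta/(1+\delta)<1/2$. Take $\theta=\gamma$ and $\eta=0$, so that $D=1+y$ and $N=2\gamma y$.

Inequality (5) holds because $y\le1$. The right side of (6) equals $2y(1-\gamma/k)$, so (6) holds because $D\le2$. After multiplication by $1+\delta$, inequality (7) becomes
$$xy\le\delta\bigl(x+(2k-2)y\bigr),$$
which follows from (2).

*Second choice.* Let $\gamma=\gamma_k$, $\theta=\gamma/2$ and $2\eta=\gamma/(1-\gamma)$. Then
$$D=y+\frac1{1-\gamma},\qquad N=\gamma D,$$
so (5) holds with equality. In (6), the right side minus the left side is $x\bigl((1-\gamma/k)D-1\bigr)$. This is nonnegative because $D\ge1/(1-\gamma)$. In (7), the right side minus the left side is
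$$x-(x-\gamma)D-\frac{\gamma Dy}k=y\left[\frac{\kappa\gamma}{1-\gamma}-(1-\gamma)+\Bigl(1-\frac\gamma k\Bigr)y\right].$$
The first two terms in brackets cancel by the definition of $\gamma_k$, so (7) holds.

Lemma 5 now gives an $\alpha$-stable lottery for each of the two values of $\alpha$. ∎

### 3.3 Blind coalitions

*Proof of Theorem 3(a).* Let $\tau_S(\sigma)$ color $G[S]$ optimally, with colors renamed uniformly at random. Then $\mathbb E\,u_S(\tau_S(\sigma))=\operatorname{val}(S)$, and we may take $I=\{\kappa\}$. With $\theta=\eta=0$, inequality (3) becomes
$$(1+y)(xb+\kappa y)\le\alpha(xb+2\kappa y).$$
This is affine in $b$ and is clear at $b=0$. At $b=1$, multiplying by $k$ and simplifying gives
$$xy\le(\alpha-1)\bigl(kx+(2k-2)y\bigr).$$
By (2), this holds for $\alpha=\alpha_k$. Lemma 5 completes the proof. ∎

In this last chain, each vertex follows the most recent coalition that contained it. This is the min-wise sampling rule of Broder (1997), under which the endpoints of an edge follow the same coalition with probability $x/(2-x)$. The next section shows that, for large $k$, no other way of combining the coalitions' colorings does essentially better in the worst case.

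## 4 Limits of randomization

We use the following averaging observation.

**Lemma 6.** *Let $H$ be vertex-transitive, and suppose that every coloring of $H$ has average utility at most $U>0$. Suppose that a blind coalition can secure expected utility at least $\ell U$ for each member. Then, for every vector $(q_v)_{v\in V}$ with average at most $U$, some coalition $S$ satisfies*
$$\sum_{v\in S}q_v\le U|S|\le\operatorname{val}(S)/\ell.$$
*In particular, no lottery is $\alpha$-stable against blind coalitions for $\alpha<\ell$. Under a symmetric lottery, every player has expected utility at most $U$.*

*Proof.* The images of the given coalition under automorphisms cover all vertices equally often. So $q$ has average at most $U$ on one of them. For a lottery, take $q_v$ to be the expected utility of $v$. If the lottery is symmetric, these numbers are all equal. ∎

In $K_{k+1}$ every coloring has a conflict, so we may take $U=k-2/(k+1)$. Any $k$ players can blindly secure $k-1/k$ each. Lemma 6 therefore applies with
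$$\ell=1+\frac1{k(k+2)}.\tag{8}$$
This equals $9/8$ for $k=2$. For large $k$ we need a different graph.

### 4.1 Construction of the graph $H(n,m,k)$

Let $2\le m<n$ and $k\ge3$. The vertices of $H(n,m,k)$ are the $m$-element subsets of $[n]\times[k]$ whose elements have distinct first coordinates. Two vertices are adjacent if they are disjoint.

The graph is vertex-transitive, since we may permute $[n]$ and may permute $[k]$ separately in each position. It is connected, since any two vertices have a common neighbor.

Let $\nu$ be its order, let $d$ be its degree, and put $x:=m/n$. Let $S$ consist of the $x\nu$ vertices that contain an element $(1,a)$. Coloring each such vertex by $a$ is proper on $S$. A fixed vertex intersects at most $m\nu/k$ vertices, so each member of $S$ has at least $(x-m/k)d$ neighbors in $S$. After a random renaming, every member has expected utility at least
$$d\left(1-\frac{1-x+m/k}{k}\right).\tag{9}$$

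### 4.2 A lower bound on conflicts

For a uniformly random $m$-subset $A$ of $[n]$, put
$$\pi_j:=\Pr(\min A=j),\qquad P:=\sum_j\pi_j^2.$$
The next lemma is a coloring analogue of the optimality of min-wise sampling (Bavarian et al., 2020). A coloring need not select an element from each vertex. The proof shows that a typical vertex nevertheless benefits from at most one of its elements.

**Lemma 7.** *Let $k\ge m^8$, let $\rho$ be any coloring of $H(n,m,k)$, and let $Z,Z'$ be independent uniformly random vertices. Then*
$$\Pr\bigl(Z\cap Z'=\varnothing,\ \rho(Z)=\rho(Z')\bigr)\ge\frac{1-P-m^2k^{-1/4}}k.$$

*Proof.* For a color $c$ and an element $e\in[n]\times[k]$, put
$$r_c:=\Pr(\rho(Z)=c),\qquad f_c(e):=\Pr(\rho(Z)=c,\ e\in Z).$$
Set $C:=\sum_cr_c^2\ge1/k$ and $B:=\sum_{c,e}f_c(e)^2$. A union bound over common elements shows that the probability in the lemma is at least $C-B$. Since $f_c(e)\le1/k$ and $\sum_ef_c(e)=mr_c$, we have
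$$\sum_ef_c(e)^2\le mr_c/k.\tag{10}$$

Put $f(e):=\max_cf_c(e)$, so that $\sum_ef(e)^2\le B$. A sum of nonnegative numbers is at most their maximum plus the sum of their pairwise minima. Therefore
$$B=\mathbb E\sum_{e\in Z}f_{\rho(Z)}(e)\le\mathbb E\max_{e\in Z}f(e)+\mathbb E\sum_{\{e,e'\}\subseteq Z}\min\{f_{\rho(Z)}(e),f_{\rho(Z)}(e')\}.\tag{11}$$

*The maximum.* Generate $Z$ as $\{(i,a_i):i\in A\}$, where $a\in[k]^n$ is uniform and independent of $A$. Fix $a$ and list the $n$ numbers $f(i,a_i)$ in decreasing order. The first index of $A$ in this list occupies position $j$ with probability $\pi_j$. By Cauchy–Schwarz,
$$\mathbb E_A\max_{i\in A}f(i,a_i)\le\Bigl(P\sum_if(i,a_i)^2\Bigr)^{1/2}.$$
Averaging over $a$ and using Jensen's inequality bounds the first term on the right of (11) by $\sqrt{PB/k}$.

*The minima.* A random ordered pair $(e,e')$ of distinct elements of $Z$ is uniform over the $n(n-1)k^2$ pairs with distinct first coordinates. By (10) and $m^2\le n(n-1)$,
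$$\mathbb E\min\{f_{\rho(Z)}(e),f_{\rho(Z)}(e')\}^4\le\mathbb E\sum_cf_c(e)^2f_c(e')^2\le\frac{\sum_c(mr_c/k)^2}{n(n-1)k^2}\le\frac C{k^4}.$$
Hence the second term on the right of (11) is at most $\binom m2C^{1/4}/k$.

Combining the two estimates gives
$$kB\le\sqrt{P\cdot kB}+\frac{m^2}2C^{1/4}\le\frac{P+kB}2+\frac{m^2}2C^{1/4}.$$
Thus $kB\le P+m^2C^{1/4}$. Since $C\ge1/k$, we have $C^{1/4}\le k^{3/4}C$, and therefore
$$C-B\ge(1-m^2k^{-1/4})C-\frac Pk\ge\frac{1-m^2k^{-1/4}-P}k.\qquad∎$$

*Proof of Theorem 3(b).* For large $k$, let $H_k:=H(n,m,k)$ with
$$n:=\lfloor k^{1/12}\rfloor,\qquad m:=\lfloor(2-\sqrt2)n\rfloor.$$
Then $k\ge m^8$ and $m^2k^{-1/4}\to0$. Both $x=m/n$ and $x':=(m-1)/(n-1)$ tend to $2-\sqrt2$.

Given $j\in A$, the rest of $A$ is a uniform $(m-1)$-subset of the other $n-1$ indices. Hence $\pi_j\le x(1-x')^{j-1}$, and
$$P\le\frac{x^2}{x'(2-x')}=\sqrt2-1+o(1).$$
By Lemma 7 and $\nu\ge d$, every coloring has average utility at most
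$$U:=d\left(1-\frac{2-\sqrt2-o(1)}k\right).$$
By (9), a blind coalition secures $d\bigl(1-(\sqrt2-1+o(1))/k\bigr)$ for each member. Lemma 6 therefore applies with
$$\ell_k=1+\frac{3-2\sqrt2-o(1)}k.$$
For the finitely many remaining values of $k$, including $k=2$, take $H_k=K_{k+1}$ and use (8). ∎

### 4.3 A game with no exactly stable lottery

Against an asymmetric lottery, the coalitions above may need side payments. Exact stability can fail even when the lottery is unrestricted and coalitions have neither side payments nor information.

**Proposition 8.** *For $k=2$ there is a weighted graph on six vertices such that, against every lottery, some blind coalition strictly increases the expected utility of each member.*

*Proof.* Take a triangle $a_1a_2a_3$ with edges of weight $20$, and add vertices $h_1,h_2,h_3$. Join $h_i$ to $a_i$ with weight $1$, and to the other two triangle vertices with weight $3$.

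Let $g(v)$ be the expected weight of the cut edges at $v$ minus the expected weight of its conflicts. This is an increasing affine function of expected utility. When a blind coalition renames its colors at random, its boundary edges contribute $0$ to $g$.

Suppose that some lottery admits no such deviation. Any two triangle vertices can secure $g=20$ each. So at least two of them, say $a_1$ and $a_2$, have $g\ge20$.

Let $\varepsilon$ be the probability that $a_1$ and $a_2$ have the same color. A coloring contributes at most $44$ to $g(a_1)+g(a_2)$ if their colors differ, and at most $14$ otherwise. Thus
$$40\le g(a_1)+g(a_2)\le44-30\varepsilon.$$
It follows that $\varepsilon\le2/15$ and, without loss of generality, $g(a_1)\le22$.

When $a_1$ and $a_2$ have different colors, their edges to $a_3$ cancel, as do their edges to $h_3$. Hence
$$g(a_3)\le7+40\varepsilon<19,\qquad g(h_3)\le1+6\varepsilon<2.$$
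Now let $a_1$ take a random color, and let $a_3$ and $h_3$ take the other color. These three players obtain $g=23$, $19$ and $2$, respectively. All three gain, a contradiction. ∎

This is consistent with the existence theorem of Gourvès and Monnot (2009), which concerns deterministic deviations from a fixed coloring.

## 5 Side payments and repeated play

Theorem 3 also applies when the designer insists on an optimal coloring but can redistribute its welfare.

**Corollary 9 (Side payments).** *For every weighted graph and $k\ge2$, the optimal welfare can be divided into shares $q_v\ge0$ such that $\sum_{v\in S}q_v\ge\operatorname{val}(S)/\alpha_k$ for every $S$. On $H_k$, the factor $\alpha_k$ cannot be replaced by one smaller than $\ell_k$.*

*Proof.* Give each player its expected utility under the lottery of Theorem 3(a), and distribute the remaining welfare arbitrarily. The lower bound is Lemma 6. ∎

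Equivalently, a subsidy of $\alpha_k-1$ times the optimal welfare suffices to give every coalition all that it can secure alone. In the terminology of Bachrach et al. (2009), the worst-case cost of stability of the cooperative game $\operatorname{val}$ for two colors is exactly one eighth of the optimal welfare.

Repetition makes the blind guarantee effective against informed coalitions, by the punishment argument of Aumann (1959). Suppose that the game is played for $T$ rounds and that past colors are public. In each round, a coloring is drawn publicly and independently from the lottery $\mu$ of Theorem 3(a). Players obey the draw until someone disobeys. In all later rounds, they choose independent uniform colors privately.

**Corollary 10 (Repeated play).** *Against this rule, any joint strategy of a fixed coalition $S$ yields expected total utility at most*
$$\alpha_kT\,\mathbb E_\mu u_S+2w(E).$$
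*On $H_k$, against every strategy profile, some coalition can secure at least $\ell_k$ times its expected total utility.*

*Proof.* Condition on the history before a round. If someone has already disobeyed, the coalition expects at most $\operatorname{val}(S)\le\alpha_k\mathbb E_\mu u_S$ in that round. Otherwise it expects at most $\mathbb E_\mu u_S$, plus its gain from disobeying for the first time. That gain is collected at most once and is at most $2w(E)$.

For the lower bound, apply Lemma 6 to the players' expected utilities averaged over the rounds. The resulting coalition can secure $\operatorname{val}(S)$ in every round by using fresh private permutations. ∎

## 6 Concluding remarks

An optimal coloring can leave every member of a coalition a relative gain of about $1/(2k)$, and choosing among optimal colorings does not help. For coalitions that form before the draw, lotteries lower the worst-case gain on all weighted graphs. When coalitions are blind, or when play is repeated many times, the best guarantee on total utility is $9/8$ for two colors and $1+(3-2\sqrt2+o(1))/k$ for many colors.

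Three questions are left unresolved here.

1. For informed coalitions in a single round, we locate the coefficient of $1/k$ only between $3-2\sqrt2$ and $(3-\sqrt5)/2$.
2. We do not know whether $\alpha_k$ is exact for any $k\ge3$. For $k=3$, the best factor lies between $16/15\approx1.067$ and $8-4\sqrt3\approx1.072$.
3. Our proofs establish existence only, and do not show how closely these guarantees can be approached in polynomial time.
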